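# Efficient Inference on the Correlation of two Gaussian Data Matrices with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the element-wise correlation $\rho$ between two real Gaussian $p\times n$ data matrices that share an unknown positive definite covariance $\Sigma$, when $p/n\to c\in(0,\infty)$. Nothing else is assumed about $\Sigma$. We show that the information available for $\operatorname{artanh}\rho$ is asymptotically $np\,e$, where $e\le1$ is an explicit cubic functional of the Marčenko–Pastur density. No level $\alpha$ test exceeds the corresponding local power, except on a vanishing Haar fraction of the eigenbases of $\Sigma$, even if it is told the eigenvalues. One explicit test, built from the anti-commutator of the data matrices, attains this power for every $\Sigma$, and a companion estimator is efficient. The worst-case value of $e$ is $1-c/2+c^2/12$ for $c\le2$ and $2/(3c)$ for $c\ge2$, whereas maximum likelihood achieves $1-c/2$ for $c<2$. The main tool is a finite-sample error bound, uniform in $\Sigma$, for a smoothed form of Stein's eigenvalue formula.

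## 1. Introduction

It has been known since Neyman and Scott [16] that maximum likelihood can fail when the number of nuisance parameters grows with the sample. When these parameters are independent draws from an unknown distribution, semiparametric theory identifies the information that remains and shows how to recover it [1]. In multivariate analysis the usual nuisance parameter is instead a $p\times p$ covariance matrix. If $p$ is proportional to the sample size, its number of entries is comparable to the number of measurements, and that theory does not apply.

Hazarika and Paul [7] derived the limiting spectral distributions of the commutator and the anti-commutator of two data matrices, and applied the former to the following problem. One observes
$$X_1=\Sigma_0^{1/2}Z_1,\qquad X_2=\Sigma_0^{1/2}Z_2,\tag{1.1}$$
where corresponding entries of the $p\times n$ matrices $Z_1,Z_2$ form i.i.d. standard bivariate normal pairs with correlation $\rho$. The aim is to test $\rho=0$. For unknown $\Sigma_0$, they propose a plug-in procedure and assess it by simulation.

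This is an instance of Efron's question [4] of whether the columns of a matrix with correlated rows are independent. Tests for that question appear in [2, 15]. It is also a Kronecker covariance model. For such models, [3] determines when the maximum likelihood estimator (MLE) exists, [5] gives nearly optimal rates for it, and [6] improves on it by equivariance. McCormack and Hoff [13] study efficiency in fixed dimension and consistency in growing dimension. To our knowledge, the efficiency bound for $p$ proportional to $n$ has not been found, either for a given spectrum or in the worst case.

Our main contribution is this bound, with procedures that attain it. When $p/n\to c$, ignorance of the covariance multiplies the information by
$$e=\frac{2}{3c}\Big\{1-\Big(1-\frac c2\Big)_+^3+4\pi^2\int_0^\infty x^2f(x)^3\,dx\Big\},$$
where $f$ is the Marčenko–Pastur density of the $2n\times2n$ Gram matrix under $\rho=0$. The integral is a multiplicative analogue of Voiculescu's free Fisher information [22]. The result is uniform over all positive definite covariances. It implies that the MLE is inefficient at every covariance when $c<2$. It also implies that $\rho$ can be estimated at the rate $1/n$ when $c\ge2$, although the likelihood gives no estimate for $p\ge2n$. Power envelopes based on rotation invariance were obtained for the different problem of testing sphericity in [17].

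A second contribution is the inequality behind the proof. The efficient score involves the quantities $u_i^T\Sigma^{-1}u_i$, where the $u_i$ are sample eigenvectors. Stein [20] proposed a singular formula for them, and Ledoit and Wolf [10] smoothed it. Ledoit and Péché [9] found the limits of their averages. Finer approximations, such as [11], use local laws and conditions on the spectrum. We prove a mean square bound that holds for every $\Sigma$. It combines Stein's integration by parts, an ordering argument of the kind used by Sheena and Takemura [18], and a superharmonicity property of Stieltjes transforms.

Section 2 defines the model and the procedures, and Section 3 introduces the efficiency functional. The main result is Theorem 4.1. Section 5 treats the best and worst covariances and the MLE, and Section 6 returns to paired data. The longer proofs are in the appendices.

## 2. Model and preliminaries

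**Notations.** All data matrices are real, and $\mathrm i=\sqrt{-1}$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, with norm $\|\cdot\|$, and $\|\cdot\|_{op}$ for the operator norm. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for $\alpha\in(0,1)$. For $N\ge2$ and $p\ge1$, put
$$m=\min(N,p),\qquad q=\max(N,p),\qquad y_N=p/N,\qquad \mu=m/N.$$

**Definition 2.1.** Let $K$ be a known symmetric $N\times N$ matrix with $\operatorname{tr}K=0$ and $\operatorname{tr}K^2=N$. For $\theta\in\mathbb R$ and positive definite $\Sigma$, let $P_{\theta,\Sigma}$ be the law of
$$X=\Sigma^{1/2}Z\,e^{\theta K/2},$$
where $Z$ is $p\times N$ with i.i.d. $\mathcal N(0,1)$ entries. Write $X^{(t)}=Xe^{-tK/2}$, which has law $P_{\theta-t,\Sigma}$.

*Remark 2.1.* Model (1.1) is the case
$$N=2n,\quad X=[X_1:X_2],\quad K=\begin{pmatrix}0&I_n\\ I_n&0\end{pmatrix},\quad \rho=\tanh\theta,\quad \Sigma=\sqrt{1-\rho^2}\,\Sigma_0.\tag{2.1}$$
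Other choices of $K$ describe equi-correlated clusters of a fixed size, or serial dependence between the columns.

For orthogonal $O$, let $\Sigma_O=O\Sigma O^T$. With $dO$ the Haar probability measure on $O(p)$, put $\bar P_\theta=\int P_{\theta,\Sigma_O}\,dO$. The law of $G=X^TX$ is the same under $\bar P_\theta$ and under every $P_{\theta,\Sigma_O}$.

Let $\lambda_1>\dots>\lambda_m>0=\lambda_{m+1}=\dots=\lambda_N$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_i$. Put $u_i=Xv_i/\sqrt{\lambda_i}$ for $i\le m$.

**Definition 2.2.** For $0<\eta\le1$ and $s,t\ge0$, let
$$k_\eta(s,t)=\frac{s^2-t^2}{s^2+t^2-2st\cos\eta},\qquad k_\eta(0,0)=0.$$
Define
$$a_i=\sum_{j=1}^Nk_\eta(\lambda_i,\lambda_j),\qquad \hat\Delta=\frac12\sum_{i=1}^Na_i\,v_i^TKv_i,\qquad \hat{\mathcal I}=\frac{\|a\|^2}{2N},\qquad T=\frac{\hat\Delta}{\sqrt{\hat{\mathcal I}}}.$$
Unless stated otherwise, $\eta=q^{-1/2}$.

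Note that $\sum_ia_i=0$, that $a_1>0$, and that $a_i=-m$ for $i>m$. All these statistics are functions of $G$.

When $\theta=0$, the matrix $[v_1:\dots:v_N]$ may be taken Haar distributed and independent of the eigenvalues. The null law of $T$ given $a$ is therefore known.

**Definition 2.3.** The test $\phi^*$ rejects for large $T$, with conditional null probability exactly $\alpha$ given $a$.

**Definition 2.4.** For $1\le k\le\min(p,N-1)$, let $X_{[k]}$ consist of the first $k$ rows of $X$, and let
$$\tilde\theta_k=\arg\min_t\ \log\det\big(X_{[k]}e^{-tK}X_{[k]}^T\big).$$
This is the MLE based on those rows. Let $\theta^\circ$ be $\tilde\theta_{\lfloor m/2\rfloor}$ rounded down to a multiple of $1/N$, and set
$$\hat\theta=\theta^\circ+\hat\Delta(X^{(\theta^\circ)})\big/\hat{\mathcal I}(X^{(\theta^\circ)}).$$

## 3. Stieltjes transforms and the efficiency functional

Let $\sigma_1,\dots,\sigma_p$ be the eigenvalues of $\Sigma$. We use the following facts from [12, 19]. For $\Im z>0$, the equation
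$$z=-\frac1s+\frac1N\sum_{k=1}^p\frac{\sigma_k}{1+\sigma_ks}\tag{3.1}$$
has a unique solution $s=s(z)$ with $\Im s>0$. It equals $\int(t-z)^{-1}dF(t)$ for a probability distribution $F$ on $[0,\infty)$ with an atom of mass $1-\mu$ at zero. The function $s$ extends continuously to $\mathbb R\setminus\{0\}$, and $F$ has density $f=\Im s/\pi$ on $(0,\infty)$.

**Definition 3.1.** The efficiency and the efficient information are
$$e_N=\frac1{3y_N}\Big\{1-(1-y_N)_+^3+4\pi^2\int_0^\infty x^2f(x)^3dx\Big\},\qquad \mathcal I_N=\frac{Np}2\,e_N.$$

Both are unchanged when $\Sigma$ is rotated or rescaled. For a distribution $H$ on $[0,\infty)$, put
$$\mathcal Q_\eta(H)=\int\Big(\int k_\eta(x,t)\,dH(t)\Big)^2dH(x).$$

**Lemma 3.1.** *Let $D(z)=1+zs(z)$. Then $|D|^2\le y_N$, and in particular $\pi xf(x)\le\sqrt{y_N}$. Moreover,*
$$\lim_{\eta\downarrow0}\mathcal Q_\eta(F)=y_Ne_N,\qquad e_N=(1-y_N)_++\frac1{y_N}\int_0^\infty|D|^2f\,dx\le1.\tag{3.2}$$

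*Proof.* Put $\beta_k=\sigma_ks/(1+\sigma_ks)$. Equation (3.1) and its imaginary part give
$$D=\frac1N\sum_k\beta_k,\qquad \frac1N\sum_k|\beta_k|^2=1-\frac{|s|^2\,\Im z}{\Im s}\le1.\tag{3.3}$$
The bound on $D$ follows by Cauchy–Schwarz.

On $(0,\infty)$ write $D=R+\mathrm i\pi xf$. The function $D(z)=\int t(t-z)^{-1}dF(t)$ is real on the negative axis. Along non-real rays it tends to $\mu$ at zero and to $0$ at infinity. Integrating $D^j\,dz/z$ around an upper half-annulus and using bounded convergence gives $\int_0^\infty\Im(D^j)\,dx/x=\pi\mu^j$. For $j=1,2,3$ this reads
$$\int f=\mu,\qquad 2\int Rf=\mu^2,\qquad 3\int R^2f=\mu^3+\pi^2\int x^2f^3.$$

The integral $\int k_\eta(x,t)\,dF(t)$ equals $1-2\Re D(xe^{\mathrm i\eta})$ for $x>0$, and equals $-\mu$ for $x=0$. Hence
$$\mathcal Q_\eta(F)\to\int(1-2R)^2f+(1-\mu)\mu^2=\mu-\mu^2+\frac{\mu^3}3+\frac{4\pi^2}3\int x^2f^3=y_Ne_N.$$
The last two terms of the sum add up to $\int|D|^2f$, which is at most $y_N\mu$. This proves (3.2). ∎

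The Marčenko–Pastur theorem holds uniformly in $\Sigma$, in the following form.

**Lemma 3.2.** *Let $\theta=0$, and let $F_N$ be the empirical spectral distribution of $G/N$. If $N\to\infty$ with $y_N$ bounded, then $\sup_\Sigma\mathbb E\sup_x|F_N(x)-F(x)|\to0$.*

The proof is given in Appendix A.

## 4. Efficient inference under an arbitrary covariance matrix

**Theorem 4.1 (Main Theorem).** *Let $N\to\infty$ in the Gaussian model of Definition 2.1, and assume:*

- **T1:** *$p/N\to y\in(0,\infty)$.*
- **T2:** *$\|K\|_{op}\le\kappa$ for a constant $\kappa$.*

*Let $\Sigma=\Sigma_N$ be any sequence of positive definite matrices. For a bounded sequence $h_N$, put $\theta_N=h_N/\sqrt{\mathcal I_N}$ and $\Lambda=\exp(h_NT-h_N^2/2)$.*

1. **Information.** *The Fisher information for $\theta$ in $G$ is $\mathcal I_N(1+o(1))$. Under $\theta=0$, we have $\hat{\mathcal I}/\mathcal I_N\to1$ in $L^1$ and $T\xrightarrow{d}\mathcal N(0,1)$.*

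2. **Likelihood ratio.** *$d\bar P_{\theta_N}/d\bar P_0-\Lambda\to0$ in $L^1(\bar P_0)$. Moreover, for every sequence of tests $\phi=\phi_N(X)$,*
$$\int\big|\mathbb E_{\theta_N,\Sigma_O}\phi-\mathbb E_{0,\Sigma_O}[\phi\Lambda]\big|\,dO\to0.\tag{4.1}$$

3. **Power envelope.** *If $h_N\ge0$ and $\mathbb E_{0,\Sigma_O}\phi\le\alpha$ for all $O$, then*
$$\int\big(\mathbb E_{\theta_N,\Sigma_O}\phi-\Phi(h_N-z_\alpha)\big)_+\,dO\to0.$$

4. **Attainment.** *The test $\phi^*$ has size exactly $\alpha$, and $\mathbb E_{\theta_N,\Sigma}\phi^*=\Phi(h_N-z_\alpha)+o(1)$.*

5. **Estimation.** *Along any sequence of true values $\theta$,*
$$\sqrt{\mathcal I_N}\,(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,1),\qquad \hat{\mathcal I}(X^{(\theta^\circ)})/\mathcal I_N\xrightarrow{P}1.$$
*Conversely, let $\check\theta$ be any sequence of estimators, let $\theta_0\in\mathbb R$, and let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Then*
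$$\sup_{b>0}\ \liminf_{N}\ \sup_{|\theta-\theta_0|\le b/N}\int\mathbb E_{\theta,\Sigma_O}\,\ell\big(\sqrt{\mathcal I_N}(\check\theta-\theta)\big)\,dO\ \ge\ \int\ell\,d\Phi.$$

*Remark 4.1.* Since the sequence $\Sigma_N$ is arbitrary, the limits hold uniformly in $\Sigma$. The competitors $\phi$ and $\check\theta$ may depend on the eigenvalues of $\Sigma$, while $\phi^*$ and $\hat\theta$ do not. Thus the whole loss of information is due to the unknown eigenvectors.

### 4.1. Sketch of the proof

For known $\Sigma$, the score at $\theta=0$ is
$$\Delta=\tfrac12\operatorname{tr}(KM),\qquad M=X^T\Sigma^{-1}X,$$
and the information is $Np/2$. The score of $G$ is $\bar\Delta=\mathbb E_0[\Delta\mid G]$. The proof has three parts.

1. In the eigenbasis of $G$, the diagonal of $M-pI$ is close to the observable vector $a$. This is Theorem 4.2.
2. By Lemmas 3.1 and 3.2, $\|a\|^2$ is close to $2N\mathcal I_N$.
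3. The off-diagonal part of $M$ contributes to $\Delta$ a Gaussian term that is asymptotically independent of the data. It therefore averages out of the likelihood ratio.

The details are in Appendix C.

### 4.2. A finite-sample bound for the score

**Theorem 4.2.** *There are absolute constants $c_0,C>0$ with the following property. Let $\theta=0$, let $N$, $p$ and $\Sigma$ be arbitrary, and suppose that*
$$\delta:=(\eta^{-1}+\eta q)/N\le c_0.$$
*Then $N^2m/6\le\mathbb E\|a\|^2\le4N(N+1)p$, and*
$$\mathbb E\sum_{i=1}^m\big(\lambda_i\,u_i^T\Sigma^{-1}u_i-p-a_i\big)^2\le C\delta\,\mathbb E\|a\|^2,\tag{4.2}$$
$$\mathbb E(\bar\Delta-\hat\Delta)^2\le C\delta\,\mathbb E\hat\Delta^2.\tag{4.3}$$

The proof is given in Appendix B.

*Remark 4.2.* For $\eta=q^{-1/2}$ we have $\delta=2\sqrt q/N$. So $\hat\Delta$ recovers the score of $G$, with vanishing relative error and uniformly in $\Sigma$, whenever $N\to\infty$ and $p=o(N^2)$. Theorem 4.1 itself is proved only under **T1**.

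## 5. Special cases: the best and the worst covariance matrices

Define
$$e_*(y)=\frac{1-(1-y)_+^3}{3y}=\begin{cases}1-y+y^2/3,&y\le1,\\ 1/(3y),&y\ge1.\end{cases}$$

**Theorem 5.1.** *For all $N,p,\Sigma$ we have $e_*(y_N)<e_N\le1$, and $e_N=1$ if and only if $\Sigma$ is a multiple of the identity. If $\sigma_k=2^k$, then $e_N\le e_*(y_N)+C/N$ with $C$ absolute.*

The next result allows $p$ to grow arbitrarily fast.

**Corollary 5.1.** *Assume **T2** and $p/N\to y\in(0,\infty]$. Let $h>0$ and $\theta_N=h\,\{Np\,e_*(y_N)/2\}^{-1/2}$. Then*
$$\sup_\phi\ \inf_\Sigma\ \mathbb E_{\theta_N,\Sigma}\,\phi\to\Phi(h-z_\alpha),$$
*where $\phi$ ranges over the tests that have level $\alpha$ for every $\Sigma$.*

**Theorem 5.2.** *Assume **T2**, $k\le p$ and $k/N\to\beta\in(0,1)$. Then $\tilde\theta_k$ exists and is unique almost surely, the law of $\tilde\theta_k-\theta$ does not depend on $(\theta,\Sigma)$, and*
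$$\sqrt{k(N-k)/2}\,(\tilde\theta_k-\theta)\xrightarrow{d}\mathcal N(0,1).$$

For $y<1$, the MLE $\tilde\theta_p$ therefore has efficiency $1-y$. This falls short of the bound by at least $y^2/3$, whatever $\Sigma$ is. The proofs for this section are in Appendix D.

## 6. The inference problem for equi-correlated paired data

Return to (2.1), with $c=2y$, and let $S_n^\pm=n^{-1}(X_1X_2^T\pm X_2X_1^T)$.

We have $nS_n^-=XJX^T$ with $J=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Since $JK=-KJ$, we get $e^{\theta K/2}Je^{\theta K/2}=J$. Hence the law of the commutator does not depend on $\theta$. The shrinkage factor $\sqrt{1-\rho^2}$ found in [7] is absorbed by the unknown scale of $\Sigma$.

The efficient score uses the anti-commutator $nS_n^+=XKX^T$ instead. Since $\operatorname{tr}K=0$,
$$\hat\Delta=\frac n2\sum_{i=1}^m\frac{a_i+m}{\lambda_i}\,u_i^TS_n^+u_i,$$
where $(\lambda_i,u_i)$ are the nonzero eigenpairs of $X_1X_1^T+X_2X_2^T$.

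By Theorem 4.1, the estimator $\hat\rho=\tanh\hat\theta$ has asymptotic variance $(1-\rho^2)^2/(np\,e_N)$. The interval with endpoints
$$\tanh\big(\hat\theta\pm z_{\alpha/2}\,\hat{\mathcal I}(X^{(\theta^\circ)})^{-1/2}\big)$$
has asymptotic coverage $1-\alpha$, uniformly in $\rho$ and $\Sigma_0$. By Corollary 5.1, the worst-case information is $np(1-c/2+c^2/12)$ for $c\le2$, and it stays at $2n^2/3$ however many further variables are measured.

## Appendix A. Two general results

### A.1. Traces under a Haar rotation

**Lemma A.1.** *Let $A$ be symmetric and traceless, let $V$ be Haar distributed on $O(N)$, and put $Y=\operatorname{tr}(KV^TAV)$. Then*
$$\mathbb EY^2=\frac{2N\|A\|^2}{(N-1)(N+2)}.$$
*Under **T2**,*
$$\big|\mathbb Ee^{\mathrm iY}-e^{-\|A\|^2/N}\big|\le C_\kappa\|A\|^2N^{-3/2},\qquad \mathbb Ee^Y\le e^{2\kappa^2\|A\|^2/N}.$$

*Proof.* The traceless symmetric matrices form an irreducible representation of dimension $(N-1)(N+2)/2$. Schur orthogonality gives $\mathbb EY^2$.

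For the rest we use the eigenfunction method of [14]. Since $A$ commutes with a reflection, we may take $V\in SO(N)$. For $i<j$, let $\partial_{ij}$ be the derivative along $V\exp(t(E_{ij}-E_{ji}))$, and put $B=V^TAV$. Direct calculation gives
$$\sum_{i<j}\partial_{ij}^2Y=-2NY,\qquad \Gamma:=\sum_{i<j}(\partial_{ij}Y)^2=2\|KB-BK\|^2\le8\kappa^2\|A\|^2.$$
It also gives $\sum_{i<j}(\partial_{ij}\Gamma)^2\le C\kappa^4\|A\|^4$. The operator $-\sum\partial_{ij}^2$ has spectral gap $N-1$ on $SO(N)$, so $\operatorname{Var}\Gamma\le C\kappa^4\|A\|^4/N$.

Integration by parts yields
$$\mathbb E[Ye^{tY}]=\frac{t}{2N}\,\mathbb E[\Gamma e^{tY}],\qquad t\in\mathbb C.$$
For imaginary $t$, replace $\Gamma$ by its mean $2N\,\mathbb EY^2$, bound the error by the standard deviation of $\Gamma$, and integrate in $t$. This gives the first estimate. For real $t$, the upper bound on $\Gamma$ gives the second. ∎

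### A.2. Proof of Lemma 3.2

We may write $G=\sum_k\sigma_kz_kz_k^T$ with independent standard Gaussian vectors $z_k\in\mathbb R^N$. Fix $r>0$. Let $R=(I+G/(Nr))^{-1}$, and let $R_k$ be the same matrix with the $k$th summand removed. Put
$$t_k=\sigma_k/r,\qquad \hat\omega=N^{-1}\operatorname{tr}R,\qquad \omega_k=N^{-1}z_k^TR_kz_k,\qquad \omega=r\,s(-r).$$
The Sherman–Morrison formula and (3.1) give
$$\hat\omega+\frac1N\sum_k\frac{t_k\omega_k}{1+t_k\omega_k}=1=\omega+\frac1N\sum_k\frac{t_k\omega}{1+t_k\omega}.$$
Every term is increasing in its argument, so $|\hat\omega-\omega|\le\max_k|\omega_k-\hat\omega|$.

Now $\|R_k\|_{op}\le1$ and $|\operatorname{tr}R_k-\operatorname{tr}R|\le1$. Therefore $\mathbb E|\omega_k-\hat\omega|^4\le CN^{-2}$, and $\mathbb E|\hat\omega-\omega|\le CN^{-1/4}$. In other words,
$$\sup_{\Sigma,\,r}\ \mathbb E\Big|\int\varphi(x/r)\,d(F_N-F)(x)\Big|\to0\tag{A.1}$$
for $\varphi(x)=b/(b+x)$, $b>0$. Together with the constants, these functions span a dense subspace of $C[0,\infty]$, by uniqueness of the Stieltjes transform. Hence (A.1) holds for every $\varphi\in C[0,\infty]$.

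By Lemma 3.1, $F$ gives mass at most $C\epsilon$ to $[re^{-\epsilon},re^\epsilon]$. Bounding $\mathbf 1_{[0,1]}$ above and below by continuous functions, we obtain $\sup_{\Sigma,r}\mathbb E|F_N(r)-F(r)|\to0$. Finally, $F_N(0)=F(0)$ and $F$ is continuous on $(0,\infty)$. The claim follows by monotonicity, on applying the last limit at finitely many quantiles of $F$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1. A deterministic inequality

For $0<\eta\le1$, write $\coth\frac{x+\mathrm i\eta}2=g(x)-\mathrm i\,b(x)$, so that
$$g(x)=\frac{\sinh x}{\cosh x-\cos\eta},\qquad b(x)=\frac{\sin\eta}{\cosh x-\cos\eta}.$$
Then $k_\eta(e^x,e^{x'})=g(x-x')$, and
$$|g'|\le\frac{b}{\sin\eta},\qquad \coth\frac x2-g(x)=\tan\frac\eta2\;b(x)\coth\frac x2.\tag{B.1}$$
For distinct real $x_1,\dots,x_m$, define vectors $\mathbf g,\mathbf b,\mathbf r\in\mathbb R^m$ by
$$g_i=\sum_jg(x_i-x_j),\qquad b_i=\sum_jb(x_i-x_j),\qquad r_i=\sum_{j\ne i}\coth\frac{x_i-x_j}2.$$
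Put $\mathcal U=m^3+\|\mathbf b\|^2-3\|\mathbf g\|^2$.

**Lemma B.1.** *We have*
$$\langle\mathbf r-\mathbf g,\mathbf g\rangle=\frac{\mathcal U}2-\sum_{i,j}g'(x_i-x_j),\qquad \mathcal U\ge-\frac{\eta m^3}\pi.$$

*Proof.* Let $W(\zeta)=\sum_j\coth\frac{\zeta-x_j}2$, which is analytic for $0<\Im\zeta<2\pi$. The identities
$$\coth A\coth B=1+\coth(B-A)(\coth A-\coth B),\qquad \coth'=1-\coth^2$$
give
$$W^2+2W'=m^2+2\sum_jr_j\coth\frac{\zeta-x_j}2.$$
Take real parts at $\zeta=x_i+\mathrm i\eta$ and sum over $i$. Since $g$ is odd,
$$\|\mathbf g\|^2-\|\mathbf b\|^2+2\sum_{i,j}g'(x_i-x_j)=m^3-2\langle\mathbf r,\mathbf g\rangle.$$
This is the first claim.

For the second, consider
$$w=m^2+(\Im W)^2-3(\Re W)^2=m^2-2\Re(W^2)-|W|^2.$$
It is bounded and superharmonic on the strip $\eta/2\le\Im\zeta\le\pi+\eta/2$, and $\mathcal U=\sum_iw(x_i+\mathrm i\eta)$.

The harmonic measure of this strip, seen from $x_i+\mathrm i\eta$, has density
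$$\frac1{2\pi}\,\frac{\sin(\eta/2)}{\cosh(x-x_i)-\cos(\eta/2)}$$
on the lower edge, and total mass $\eta/(2\pi)$ on the upper edge. The densities add up to $-\Im W(x+\mathrm i\eta/2)/(2\pi)$. On the upper edge $|W|\le m$, so $w\ge-2m^2$ there. Since $-w\,\Im W=\Im(W^3-m^2W)$, superharmonicity gives
$$\mathcal U\ge\frac1{2\pi}\int_{\mathbb R}\Im(W^3-m^2W)(x+\mathrm i\eta/2)\,dx-\frac{\eta m^3}\pi.$$
The function $W^3-m^2W$ decays exponentially as $\Re\zeta\to\pm\infty$, and it is real on the line $\Im\zeta=\pi$. Moving the contour to that line shows that the integral is zero. ∎

### B.2. The probabilistic argument

We take $c_0\le1$, so that $\eta\le\delta\le1$. Put $M_{ij}=v_i^TMv_j$ and $\psi_i=M_{ii}-p-a_i$. Then $\psi_i=0$ for $i>m$. For $i\le m$, with $x_i=\log\lambda_i$,
$$M_{ii}=\lambda_i\,u_i^T\Sigma^{-1}u_i,\qquad a_i=g_i+N-m,\qquad \psi_i=M_{ii}-q-g_i.$$

**Step 1: integration by parts.** Give the $m$ singular triples of $X$ a random order and random signs. By the Jacobian of the singular value decomposition, the frame $(v_i)_{i\le m}$ is uniform and independent of $(x,U)$, where $U=[u_1:\dots:u_m]$. With respect to Lebesgue measure times the uniform measure on frames, $(x,U)$ has density
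$$\varpi\propto\prod_{i<j\le m}|\lambda_i-\lambda_j|\ \prod_{i\le m}\lambda_i^{(q-m+1)/2}e^{-M_{ii}/2}.$$
Thus $2\,\partial_{x_i}\log\varpi=q+r_i-M_{ii}=r_i-g_i-\psi_i$.

The density is locally Lipschitz in $x$ and decays at least exponentially, and its zeros cancel the poles of $r_i$. We may therefore integrate $\psi_i\,\partial_{x_i}\varpi$ by parts, with $U$ fixed. Since $\partial_{x_i}M_{ii}=M_{ii}$ and $\mathbb E\operatorname{tr}M=Np=mq$, we get
$$\mathbb E\|\psi\|^2=2mq-2\,\mathbb E\sum_{i\ne j}g'(x_i-x_j)+\mathbb E\sum_{i\le m}(r_i-g_i)\psi_i.$$
Now use $\sum_i(r_i-g_i)=0$, the identity in Lemma B.1, and the first part of (B.1). This gives
$$\mathbb E\|\psi\|^2+\frac{\mathbb E\,\mathcal U}2\le2mq+\frac3{\sin\eta}\,\mathbb E\sum_ib_i+\mathbb E\sum_i(r_i-g_i)M_{ii}.\tag{B.2}$$

**Step 2: ordering.** Put $d_i=u_i^T\Sigma^{-1}u_i$. Exchanging $u_i$ and $u_j$ multiplies $\varpi$ by $\exp\{(\lambda_i-\lambda_j)(d_i-d_j)/2\}$. Hence $\mathbb E[d_i\mid x]\le\mathbb E[d_j\mid x]$ whenever $x_i>x_j$. For such a pair,
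$$\mathbb E[M_{ii}-M_{jj}\mid x]\le\big(1-e^{-(x_i-x_j)}\big)\,\mathbb E[M_{ii}\mid x].$$
By (B.1),
$$\sum_i(r_i-g_i)M_{ii}=\tan\frac\eta2\sum_{x_i>x_j}(M_{ii}-M_{jj})\,b(x_i-x_j)\coth\frac{x_i-x_j}2.$$
We have $(1-e^{-x})\coth(x/2)\le2$ for $x>0$. Also $M=Z^TZ$, so $M_{ii}\le\|Z\|_{op}^2$. The last term of (B.2) is therefore at most
$$\tan(\eta/2)\ \mathbb E\Big[\|Z\|_{op}^2\sum_ib_i\Big].$$

Let $\mathcal B=\mathbb E\|\mathbf b\|^2$. Use Cauchy–Schwarz, the standard bound $\mathbb E\|Z\|_{op}^4\le Cq^2$, and $4q\le\delta^2N^2$. Then (B.2) becomes
$$\mathbb E\|\psi\|^2+\tfrac12\mathbb E\,\mathcal U\le\delta^2N^2m+C\delta\sqrt{N^2m\,\mathcal B}.\tag{B.3}$$

**Step 3: closing the estimate.** Let $\mathcal A=\mathbb E\|a\|^2=\mathbb E\|\mathbf g\|^2+Nm(N-m)$. Then
$$\mathbb E\,\mathcal U=N^3-(N-m)^3+\mathcal B-3\mathcal A\ge N^2m+\mathcal B-3\mathcal A.$$
For small $c_0$, the right side of (B.3) is at most $(N^2m+\mathcal B)/4$. Dropping $\mathbb E\|\psi\|^2$, we obtain
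$$N^2m+\mathcal B\le6\mathcal A.$$
Insert this in (B.3), and use the lower bound $\mathcal U\ge-\eta m^3/\pi\ge-\delta N^2m$ from Lemma B.1. The result is $\mathbb E\|\psi\|^2\le C\delta\mathcal A$, which is (4.2).

Next, $\|a\|\le\|M-pI\|+\|\psi\|$ and $\mathbb E\|M-pI\|^2=N(N+1)p$. For small $c_0$ this gives the upper bound on $\mathcal A$.

Finally, changing the sign of $u_i$ preserves $\varpi$, so $\mathbb E[M_{ij}\mid x]=0$ for $i\ne j$. Since $\operatorname{tr}K=0$,
$$\bar\Delta-\hat\Delta=\frac12\sum_{i=1}^N\mathbb E[\psi_i\mid x]\;v_i^TKv_i.$$
Apply the second moment formula of Lemma A.1, conditionally on $x$, to this sum and to $\hat\Delta$. Removing the trace of a matrix does not increase its norm, so (4.3) follows from (4.2). ∎

## Appendix C. Proof of Theorem 4.1

Here constants may depend on $y$ and $\kappa$. By Definition 3.1 and Lemma 3.1, $\mu/3\le y_Ne_N\le y_N$. Hence $\mathcal I_N\asymp N^2$ and $\theta_N=O(1/N)$.

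**Step 1: part 1.** We have $\|a\|^2=N^3\mathcal Q_\eta(F_N)$. Apply (4.2) with two bandwidths $\eta,\eta'$, for which $\delta,\delta'\le c_0$. The triangle inequality gives
$$\mathbb E\Big(\sqrt{\mathcal Q_\eta(F_N)}-\sqrt{\mathcal Q_{\eta'}(F_N)}\Big)^2\le C(\delta+\delta').\tag{C.1}$$

For fixed $\epsilon$, the kernel $k_\epsilon$ is bounded, and its variation in either argument is bounded uniformly in the other. So $\mathcal Q_\epsilon$ is Lipschitz for the uniform distance between distribution functions. By Lemma 3.2,
$$\mathbb E|\mathcal Q_\epsilon(F_N)-\mathcal Q_\epsilon(F)|\to0.\tag{C.2}$$

The triples $(jN,jp,\Sigma\otimes I_j)$, $j\ge1$, all have the same $F$. Apply (C.1) and (C.2) to them, with small fixed bandwidths $\epsilon'<\epsilon$. Let $j\to\infty$ and then $\epsilon'\to0$. Lemma 3.1 gives
$$\big(\sqrt{\mathcal Q_\epsilon(F)}-\sqrt{y_Ne_N}\big)^2\le C\epsilon,$$
uniformly in $\Sigma$. Combining this with (C.1) and (C.2), for the bandwidths $q^{-1/2}$ and $\epsilon$, we find
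$$\limsup_N\ \mathbb E\big(N^{-3/2}\|a\|-\sqrt{y_Ne_N}\big)^2\le C\epsilon.$$

As $\epsilon$ is arbitrary, $\hat{\mathcal I}/\mathcal I_N\to1$ in $L^1$. Lemma A.1 then gives $\mathbb E\hat\Delta^2\sim\mathcal I_N$, and (4.3) gives $\mathbb E\bar\Delta^2\sim\mathcal I_N$. This is the Fisher information at zero. The map $X\mapsto X^{(t)}$ shows that it is the same at every $\theta$.

By Lemma A.1, the null law of $T$ given $a$ converges to $\mathcal N(0,1)$ uniformly in $a$, and $\mathbb Ee^{tT}\le e^{\kappa^2t^2}$. In particular, $\Lambda$ is uniformly integrable.

**Step 2: the likelihood ratio for known covariance.** Let $O$ be Haar distributed and, given $O$, let $X\sim P_{0,\Sigma_O}$. Put $M=X^T\Sigma_O^{-1}X$. Since $\operatorname{tr}K=0$, the likelihood ratio $L=dP_{\theta_N,\Sigma_O}/dP_{0,\Sigma_O}$ satisfies
$$\log L=-\tfrac12\operatorname{tr}\big((e^{-\theta_NK}-I)M\big)=\tfrac12\theta_N\operatorname{tr}(KM)-\tfrac14\theta_N^2Np+o_P(1).\tag{C.3}$$
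Indeed, $\operatorname{tr}((e^{-\theta_NK}-I+\theta_NK)M)$ has mean $\theta_N^2Np/2+O(1/N)$ and variance $O(N^{-2})$.

Passing to a subsequence, assume that $h_N\to h$ and $\theta_N^2(Np/2-\mathcal I_N)\to\tau^2\ge0$. Put
$$\hat M=\sum_ia_iv_iv_i^T,\qquad R=M-pI-\hat M,\qquad \xi=\tfrac12\theta_N\operatorname{tr}(KR).$$
By (C.3) and Step 1,
$$\log L=\log\Lambda+\xi-\tau^2/2+o_P(1).\tag{C.4}$$

**Step 3: two conditional copies.** We use a device of Hoeffding [8]. Given $X$, draw $O'$ independently from the conditional law of $O$, and define $M',R',\psi',\xi'$ from $(X,O')$. In the basis $(v_i)$,
$$\langle R,\hat M\rangle=\langle\psi,a\rangle,\qquad \langle R,R'\rangle=\langle\psi,\psi'\rangle+\sum_{i\ne j}M_{ij}M'_{ij}.$$
By Theorem 4.2, the two inner products involving $\psi$ are $o_P(N^3)$.

The conditional density of $O$ is proportional to $\exp(-\frac12\operatorname{tr}(\Sigma_O^{-1}XX^T))$. It is invariant under $O\mapsto(I-2u_iu_i^T)O$, which changes the sign of $M_{ij}$ for all $j\ne i$. Therefore
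$$\mathbb E\Big(\sum_{i\ne j}M_{ij}M'_{ij}\Big)^2=2\,\mathbb E\sum_{i\ne j}M_{ij}^2M_{ij}'^2\le2\,\mathbb E\big[\|M\|_{op}^2\|M'\|^2\big]=O(N^5).$$
So the three inner products between $\hat M$, $R$ and $R'$ are all $o_P(N^3)$.

The Wishart matrix $M$ satisfies $\operatorname{tr}M=Np+O_P(N)$ and $\|M-pI\|^2=N^2p+o_P(N^3)$. Hence
$$\operatorname{tr}R=O_P(N),\qquad \|R\|^2=N^2p-2N\mathcal I_N+o_P(N^3),$$
and the same holds for $R'$.

Replace $X$ by $XV$, with $V$ an independent Haar matrix. The joint density of $(X,O,O')$ depends on $X$ only through $XX^T$, so the law of the triple is unchanged. The matrices $\hat M,R,R'$ are conjugated by $V$. Apply Lemma A.1 to the traceless parts of their linear combinations, conditionally on the original triple. It follows that the conditional law of $(T,\xi,\xi')$ converges in probability to
$$\mathcal N\big(0,\operatorname{diag}(1,\tau^2,\tau^2)\big).\tag{C.5}$$
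Note that the conditioning includes $O$ and $O'$.

**Step 4: part 2.** By (C.4) and (C.5), $L$ converges in law to a variable of mean one. Since $\mathbb EL=1$, it is uniformly integrable.

For $t>0$, let $\chi_t(x)=\min(e^{x-\tau^2/2},t)$, and let $\bar\chi_t$ be its mean under $\mathcal N(0,\tau^2)$. Put
$$D_t=\min(\Lambda,t)\,\big(\chi_t(\xi)-\bar\chi_t\big),$$
and define $D_t'$ from $\xi'$. By (C.4), (C.5) and uniform integrability,
$$\lim_{t\to\infty}\limsup_N\ \mathbb E|L-\Lambda-D_t|=0.$$
For functions $w(O)$ and $\phi(X)$ bounded by one in absolute value,
$$\big|\mathbb E[w(O)\phi(X)D_t]\big|^2\le\mathbb E\big(\mathbb E[w(O)D_t\mid X]\big)^2=\mathbb E\big[w(O)w(O')D_tD'_t\big].$$
The right side tends to zero uniformly in $w$, because $D_tD_t'$ is bounded and has mean zero under the limit law (C.5). We conclude that
$$\sup_{|w|\le1,\ |\phi|\le1}\big|\mathbb E[w(O)\phi(X)(L-\Lambda)]\big|\to0.$$

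Since $\mathbb E[L\mid X]=d\bar P_{\theta_N}/d\bar P_0$, the choice $w=1$ gives the first claim of part 2. Taking $w(O)$ to be the sign of the difference in (4.1) gives the second.

**Step 5: parts 3 and 4.** Let $b=\exp(hz_\alpha-h^2/2)$. If $\mathbb E_{0,\Sigma_O}\phi\le\alpha$, then
$$\mathbb E_{0,\Sigma_O}[\phi\Lambda]\le\mathbb E(\Lambda-b)_++b\alpha.$$
The right side does not depend on $O$, and for $h\ge0$ it tends to $\Phi(h-z_\alpha)$. Part 3 now follows from (4.1).

The critical value of $\phi^*$ tends to $z_\alpha$ uniformly in $a$, so $\mathbb E[\phi^*\Lambda]\to\Phi(h-z_\alpha)$. For $\phi=\phi^*$, neither expectation in (4.1) depends on $O$. This proves part 4.

**Step 6: part 5.** By parts 1 and 2, under $\bar P_0$,
$$\log\frac{d\bar P_{\theta_N}}{d\bar P_0}=h_NT-\frac{h_N^2}2+o_P(1),\qquad T\xrightarrow{d}\mathcal N(0,1).\tag{C.6}$$
Thus the family $\bar P_\theta$ is locally asymptotically normal, and $\bar P_{\theta_N}$ is contiguous to $\bar P_0$. The Hájek–Le Cam theorem [21, Theorem 3.11.5] states that, under (C.6), the local asymptotic minimax risk for estimating the local parameter $h$ with such a loss $\ell$ is at least $\int\ell\,d\Phi$. This is the lower bound for $\theta_0=0$. Replacing $X$ by $X^{(\theta_0)}$ gives the general case.

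We next show that, under $\theta=0$ and for deterministic $t=O(1/N)$,
$$T(X^{(t)})=T(X)-t\sqrt{\mathcal I_N}+o_P(1),\qquad \hat{\mathcal I}(X^{(t)})/\mathcal I_N\xrightarrow{P}1.\tag{C.7}$$
The second statement follows from contiguity. For the first, let $\bar L_t=d\bar P_t/d\bar P_0$ and $u=t\sqrt{\mathcal I_N}$. The density of $\bar P_t$ at $X$ equals that of $\bar P_0$ at $X^{(t)}$, so $\bar L_t(X)\,\bar L_{-t}(X^{(t)})=1$. Expand both factors by (C.6), using contiguity for the second. This gives
$$u\,\{T(X)-T(X^{(t)})-u\}=o_P(1),$$
which proves (C.7) when $u$ is bounded away from zero. In general, compare both $X$ and $X^{(t)}$ with $X^{(t')}$, where $t'=|t|+1/N$.

Now let $\theta$ be the true value, and put $Y=X^{(\theta)}\sim P_{0,\Sigma}$. By Theorem 5.2, $t=\theta^\circ-\theta$ is $O_P(1/N)$. Because of the rounding, with probability arbitrarily close to one it takes one of a bounded number of deterministic values of order $1/N$. So (C.7) applies at this random $t$, which is Le Cam's discretization argument. Hence
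$$\sqrt{\mathcal I_N}(\hat\theta-\theta)=t\sqrt{\mathcal I_N}+T(Y^{(t)})(1+o_P(1))=T(Y)+o_P(1).$$
Part 1 completes the proof. ∎

## Appendix D. Proofs related to Section 5

### D.1. Proof of Theorem 5.1

The lower bound is clear from Definition 3.1, and the upper bound is (3.2). Where $f(x)>0$, equation (3.3) gives $\sum_k|\beta_k|^2=N$. At such points, $|D|^2=y_N$ exactly when all the $\beta_k$ are equal, that is, when all the $\sigma_k$ are equal. This settles the case of equality.

Let $\sigma_k=2^k$, fix $x$ with $f(x)>0$, and put $t_k=\sigma_k|s(x)|$. If $t_k\notin(1/2,2)$, then
$$\Im\beta_k\le t_k/(1-t_k)^2\le4\min(t_k,1/t_k).$$
These terms sum to at most $16$. At most two indices remain, and for them $|\beta_k|\le\sqrt N$. Thus $\pi xf(x)=\Im D(x)\le CN^{-1/2}$, and $\int x^2f^3\le C\mu/N\le Cy_N/N$. ∎

### D.2. Proof of Corollary 5.1

Suppose first that $y<\infty$. For any sequence $\Sigma$, the numbers $h_N=\theta_N\sqrt{\mathcal I_N}$ are bounded and at least $h$. Part 4 of Theorem 4.1 gives the lower bound. For $\sigma_k=2^k$ we have $h_N\to h$, and part 3 gives the upper bound.

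Now let $y=\infty$. Then $\theta_N=h\sqrt6/N$ for large $N$, as in the case $p=N$. Applying $\phi^*$ to the first $N$ rows gives the lower bound.

For the upper bound, replace $\phi(X)$ by $\int\phi(OX)\,dO$. This is a function of $G$ that has level $\alpha$, and its worst-case power is no smaller. Take $\Sigma=\operatorname{diag}(2,4,\dots,2^N)\oplus\epsilon I$. Then $G=G_0+\epsilon G_1$, where the summands are independent and $G_0$ has a density on the symmetric matrices. As $\epsilon\to0$ with $N$ fixed, the law of $G$ converges in total variation to that of $G_0$, under both hypotheses. The bound for $p=N$ therefore applies. ∎

### D.3. Proof of Theorem 5.2

Expand the determinant in Definition 2.4 by Cauchy–Binet, in an eigenbasis of $K$. It becomes $\sum_{|S|=k}c_Se^{-t\kappa_S}$, where $c_S>0$ almost surely and $\kappa_S$ is a sum of $k$ eigenvalues of $K$. These sums take both signs, so the logarithm is strictly convex and coercive. Changing $\Sigma$ adds a constant to it, and changing $\theta$ translates it. We may thus take $p=k$, $\Sigma=I$ and $\theta=0$.

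Let $\Pi(X)$ be the projection onto the row space of $X$, and put $Y(X)=\operatorname{tr}(K\Pi(X))$. The derivative of the objective at $t$ is $-Y(X^{(t)})$, so
$$P_{0,I}(\tilde\theta_k>t)=P_{-t,I}(Y>0).$$
For $A=\Pi-(k/N)I$, the relation $\Pi M=M$ gives
$$\|A\|^2=k(N-k)/N,\qquad \langle A,M-kI\rangle=k(N-k)(1+o_P(1)).$$

Take $t=u/\sqrt{k(N-k)/2}$. By Lemma A.1 and (C.3), the statistic $Y$ and $\log(dP_{-t,I}/dP_{0,I})$ are jointly asymptotically normal. The limiting variance of $Y$ is $2\beta(1-\beta)$, and the limiting covariance is $-u\sqrt{2\beta(1-\beta)}$. By Le Cam's third lemma, the limiting mean of $Y$ under $P_{-t,I}$ equals this covariance, and the variance is unchanged. Therefore $P_{0,I}(\tilde\theta_k>t)\to1-\Phi(u)$. ∎
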